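# On the Rate Loss of Causal Test Channels for Sources with Delayed Feed-Forward

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how much rate can be lost when the rate-distortion function of a source with feed-forward is evaluated using causal test channels. This class contains the Markov test channels of Venkataramanan and Pradhan. For feed-forward delay $k$ and distortion measures that are per-letter in the reconstruction, test channels that see $\ell$ future samples need at most $(k+\ell)/(\ell+1)$ times the optimal rate. Markov sources on large finite alphabets come arbitrarily close to this factor, so the worst-case factor for causal test channels is exactly $k$. For Gaussian sources of any dimension under squared error, the worst-case factor for causal test channels is exactly the square of Landau's constant, which grows as $(\ln k/\pi)^2$. It is approached at low rates by scalar Gauss-Markov sources. At delay 2 it equals $25/16$, and the first-order source with correlation $2/3$ is extremal.

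## I. Introduction

Past source samples can lower the rate needed to describe a source with memory. In source coding with feed-forward [1], [2], the decoder receives an index and also learns each source sample after a delay $k$. The optimal rate is the minimum of a directed information over all test channels, which is a multi-letter problem.

Venkataramanan and Pradhan [3] evaluate this minimum by guessing a test channel and finding the distortion measures for which the guess is optimal. For Markov sources, their Corollary 1 treats test channels of the form

$$P_{\hat X^n|X^n}=\prod_{i=1}^n P_{\hat X_i|X_{i-m}^i}.\tag{1}$$

The corollary allows any delay, but for $k\ge2$ the distortion measures it produces generally couple several reconstructions. Both examples in [3], a stock-market model and a Gauss-Markov source, have a per-letter distortion and delay 1.

One may hope to handle longer delays by raising the order in (1), by letting $\hat X_i$ depend on earlier reconstructions, or by letting it see a few future samples. In terms of the stock-market example, the last option is an insider who knows only the next few prices, advising an investor whose own quotes are $k$ days old. We ask how close such test channels can come to the optimum.

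Naiss and Permuter [4] give convergent multi-letter bounds and study longer delays numerically. Simeone and Permuter [5] obtain single-letter results for lossless coding at any delay, and for lossy coding at delay at most 1. Without feed-forward, causal test channels define the nonanticipatory $\epsilon$-entropy [6]. For stationary scalar Gaussian sources it exceeds the rate-distortion function by at most half a bit per sample [7], and sharper additive bounds appear in [8]. Also without feed-forward, a look-ahead equal to the Markov order is lossless on a restricted set of distortions for certain Markov sources [9], [10]. These results do not give the ratio of the two rates under delayed feed-forward.

In this work, we find the worst-case ratio exactly. Section II proves two upper bounds, one for general sources and one for Gaussian sources with squared error. Section III constructs Markov sources showing that neither can be improved. In particular, over finite Markov sources with per-letter distortion, the test channels (1) come within a factor $k$ of the optimum, and no larger class of causal test channels has a better guarantee.

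The Gaussian constant comes from Landau's bound on the partial sums of a bounded power series [11], and our Gaussian example is built from his extremal function. The underlying factorization $(1-z)^{-1}=(1-z)^{-1/2}(1-z)^{-1/2}$ is also used for private continual counting [12], [13]. Realizing a causal Gaussian test channel by noisy linear measurements and a filter is a known device [14]. The new step is a continuous deformation that lets the factorization control directed information at every rate.

## II. Source Coding with Feed-Forward and Limited Look-Ahead

### A. Problem Formulation

All alphabets are standard Borel and all logarithms are natural. We consider distortion measures that are *per-letter in the reconstruction*:

$$d_n(x^n,\hat x^n)=\frac1n\sum_{i=1}^n e_i(x^i,\hat x_i),\qquad e_i\ge0.\tag{2}$$

A time superscript larger than $n$ is read as $n$, and a nonpositive one gives the empty sequence. The $k$-delay directed information [2] is

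$$I_k(\hat X^n\to X^n)=\sum_{t=1}^n\iota_t,\qquad \iota_t=I(\hat X^{t+k-1};X_t|X^{t-1}).\tag{3}$$

We will also use the form

$$I_k(\hat X^n\to X^n)=\sum_{s=1}^n I(\hat X_s;X^n|\hat X^{s-1},X^{s-k}).\tag{4}$$

By the chain rule, both sums equal $\sum_{s<t+k}I(\hat X_s;X_t|\hat X^{s-1},X^{t-1})$. Data processing in (3) gives two further facts.

- (a) If each $\hat X_s$ is a function of $(V^s,X^{s-k})$, then $I_k(\hat X^n\to X^n)\le I_k(V^n\to X^n)$.
- (b) If each $\hat X_s$ is a function of $(V,X^{s-k})$, then $I_k(\hat X^n\to X^n)\le I(V;X^n)$.

**Definition 1.** A test channel $P_{\hat X^n|X^n}$ has *look-ahead* $\ell$ if $\hat X^i-X^{i+\ell}-X^n$ is a Markov chain for every $i$. It is *causal* if it has look-ahead 0.

**Definition 2.** $R_{k,\ell}(D)$ is the infimum of $\limsup_n\frac1nI_k(\hat X^n\to X^n)$ over sequences of test channels with look-ahead $\ell$ and $\limsup_n E\,d_n\le D$. The same infimum over all test channels is denoted $R_k(D)$.

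Thus $R_k(D)$ is the feed-forward rate-distortion function in its information form, under expected distortion. Coding theorems are given in [2], [4]. Our results concern the quantities in Definition 2, and the proofs use no coding theorem.

Lower bounds on $R_{k,\ell}$ also apply to actual codes. Suppose that at each time $i$ the encoder sends a prefix-free word that depends on $X^{i+\ell}$, and that the decoder forms $\hat X_i$ from the words received so far and $X^{i-k}$. This defines a test channel with look-ahead $\ell$. By (b), the expected total length, in nats, is at least $I_k(\hat X^n\to X^n)$.

### B. Bounding the Rate Loss

Clearly $R_k(D)\le R_{k,\ell}(D)$. We pose the reverse question:

*Given the delay $k$ and the look-ahead $\ell$, by what factor can $R_{k,\ell}(D)$ exceed $R_k(D)$?*

**Theorem 1.** *For any source, any distortion measure of the form (2), and all $k\ge1$, $\ell\ge0$ and $D$,*

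$$R_{k,\ell}(D)\le\frac{k+\ell}{\ell+1}\,R_k(D).\tag{5}$$

*Proof.* Fix $n$ and a test channel. Choose a residue class modulo $\ell+1$, and cut $\{1,\dots,n\}$ into blocks after each time in that class. For each block $[a,b]$, draw $\tilde X_a^b$ from $P_{\hat X_a^b|X^b}$, independently across blocks given $X^n$.

The new test channel has look-ahead $\ell$. It has the same expected distortion, because $(X^b,\tilde X_a^b)$ and $(X^b,\hat X_a^b)$ have the same law.

Given $X^b$, the block $\tilde X_a^b$ is independent of $(X^n,\tilde X^{a-1})$. Hence, for $s\in[a,b]$,

$$\begin{aligned}I(\tilde X_s;X^n|\tilde X^{s-1},X^{s-k})&\le I(\tilde X_s;X^n,\tilde X^{a-1}|\tilde X_a^{s-1},X^{s-k})\\&=I(\hat X_s;X^b|\hat X_a^{s-1},X^{s-k}).\end{aligned}$$

Sum over $s\in[a,b]$ and apply the chain rule. The contribution of the block to (4) is at most

$$\sum_{t=a-k+1}^b I\big(\hat X_a^{\min(b,\,t+k-1)};X_t\big|X^{t-1}\big)\le\sum_{t=a-k+1}^b\iota_t,$$

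where terms with $t\le0$ are omitted.

Over all $\ell+1$ residue classes together, each $\iota_t$ occurs in at most $k+\ell$ of these sums. Some class therefore gives

$$I_k(\tilde X^n\to X^n)\le\frac{k+\ell}{\ell+1}\,I_k(\hat X^n\to X^n).$$

Applying this for each $n$ proves (5). ∎

For $k=1$ the factor is 1, so causal test channels are optimal. This covers both examples in [3].

### C. Markov Sources with Feed-Forward

For Markov sources, the factor $k$ is already achieved within the class (1). Let the source be stationary and Markov of order $m$, let both alphabets be finite, and let the per-letter distortion be $e(x_{i-m}^i,\hat x_i)$. Put $\mu=k+m-1$ and define

$$\bar R_k(D)=\min I(\hat X_i;X_{i-k+1}^i|X_{i-\mu}^{i-k}),\tag{6}$$

where the minimum is over kernels $P_{\hat X_i|X_{i-\mu}^i}$ with expected distortion at most $D$.

**Corollary 1.** *For every feasible $D$,*

$$R_k(D)\le R_{k,0}(D)\le\bar R_k(D)\le kR_k(D).$$

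*A rate of at most $\bar R_k(D)$ is achieved by a time-invariant test channel of the form (1), of order $\mu$.*

*Proof.* Use a minimizer of (6) at every time $i>\mu$, and fixed reconstructions before that. Each term of (4) with $i>\mu$ is then at most

$$H(\hat X_i|X_{i-\mu}^{i-k})-H(\hat X_i|X_{i-\mu}^i)=\bar R_k(D).$$

For the last inequality, take any test channel. The Markov property gives, for $i>\mu$,

$$I(\hat X_i;X_{i-k+1}^i|X_{i-\mu}^{i-k})\le I(\hat X_i;X_{i-k+1}^i|X^{i-k})\le\sum_{t=i-k+1}^i\iota_t.$$

The objective in (6) is convex in the kernel. So the average of the kernels $P_{\hat X_i|X_{i-\mu}^i}$ over $\mu<i\le n$ has objective at most $\frac{k}{n-\mu}I_k(\hat X^n\to X^n)$. Its distortion is at most $\frac n{n-\mu}E\,d_n$. Taking a limit point of these averages as $n\to\infty$ completes the proof. ∎

### D. Gaussian Sources with Feed-Forward

Let $X_t\in\mathbb R^p$ be a zero-mean Gaussian process such that $X^n$ has a nonsingular covariance matrix for every $n$. Stationarity is not required. As in the second example of [3], the decoder estimates a linear function $Y_t$ of $X^t$, possibly vector-valued, with

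$$d_n=\frac1n\sum_{t=1}^n\|Y_t-\hat X_t\|^2.\tag{7}$$

Let $f_j=\binom{2j}{j}4^{-j}$ for $0\le j<k$, and $f_j=0$ otherwise. These are the first $k$ coefficients of $(1-z)^{-1/2}$, so

$$\sum_{a+b=i}f_af_b=1\qquad(0\le i<k).\tag{8}$$

Landau's constant for $k$ terms is

$$\lambda_k=\sum_{j=0}^{k-1}f_j^2.$$

Stirling's formula gives $\lambda_k=\frac1\pi\ln k+O(1)$.

**Theorem 2.** *For every such Gaussian source with distortion (7), and all $k\ge1$ and $D$,*

$$R_{k,0}(D)\le\lambda_k^2\,R_k(D).\tag{9}$$

*More precisely, for every $n$ and every test channel there is a causal Gaussian test channel whose mean-squared error is no larger at any time, and whose $k$-delay directed information is at most $\lambda_k^2$ times as large.*

*Proof.* Fix $n$ and a test channel. Write $I_k$ for its directed information, which we may assume finite, and put $\lambda=\lambda_k$.

By Cholesky factorization, $X^n$ is an invertible lower-triangular transform of a standard Gaussian vector $N=(N(1),\dots,N(np))$. Coordinate $j$ belongs to time $\tau(j)=\lceil j/p\rceil$. The *window* at time $s$ is

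$$w_s=\{j:\ s-k<\tau(j)\le s\}.$$

A subscript $[s]$ denotes the subvector or principal submatrix on $w_s$. Since $w_s$ is an interval, $(AA')_{[s]}=A_{[s]}A'_{[s]}$ for lower-triangular $A$ and $A'$. For a suitable matrix $G_s$,

$$Y_s=G_sN_{[s]}+(\text{a function of }X^{s-k}).$$

*Step 1: The test channel defines a triangular contraction.* Let $\mathcal G_j$ be the $\sigma$-field generated by $N(1),\dots,N(j-1)$ and $\hat X^{\tau(j)+k-1}$. These $\sigma$-fields increase with $j$. Let $b_j^2$ be the mean-squared error of $E[N(j)|\mathcal G_j]$, with $b_j\ge0$. The chain rule and the Gaussian rate-distortion bound give

$$I_k=\sum_jI(N(j);\mathcal G_j)\ge-\sum_j\ln b_j.\tag{10}$$

In particular $b_j>0$. The variables

$$W(j)=\frac{N(j)-E[N(j)|\mathcal G_j]}{b_j}$$

are martingale differences of unit variance, and hence orthonormal. The matrix $B=E[NW^T]$ is lower triangular with diagonal entries $b_j$. Bessel's inequality gives $BB^T\preceq I$.

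For $j\in w_s$, both $\hat X_s$ and $X^{s-k}$ are $\mathcal G_j$-measurable. If $\hat X_s$ is square integrable, it follows that $E[(Y_s-\hat X_s)W_{[s]}^T]=G_sB_{[s]}$. Bessel's inequality then gives

$$E\|Y_s-\hat X_s\|^2\ge\operatorname{tr}\big(G_sB_{[s]}B_{[s]}^TG_s^T\big).\tag{11}$$

If $\hat X_s$ is not square integrable, (11) is trivial.

*Step 2: A path from $I$ to $B^{-1}$.* Put $K=(BB^T)^{-1}-I\succeq0$. For $\theta\in[0,1]$, let $C=C(\theta)$ be the unique lower-triangular matrix with positive diagonal such that

$$C^TC=I+\theta K.$$

It is smooth in $\theta$, with $C(0)=I$ and $C(1)=B^{-1}$. A dot denotes $d/d\theta$. The matrix $F=\dot CC^{-1}$ is lower triangular, and differentiating the last display shows that

$$M:=F+F^T=C^{-T}KC^{-1}\succeq0.$$

Since $\operatorname{tr}M=2\frac d{d\theta}\ln\det C$, (10) gives

$$\int_0^1\operatorname{tr}M\,d\theta=-2\sum_j\ln b_j\le2I_k.\tag{12}$$

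Also $\dot C_{[s]}=F_{[s]}C_{[s]}$, so

$$\frac d{d\theta}\big(C_{[s]}^TC_{[s]}\big)=C_{[s]}^TM_{[s]}C_{[s]}.\tag{13}$$

*Step 3: Causal measurements with no larger error.* For $1\le t\le n$, let $Q_t$ be the diagonal matrix with entries $f_{t-\tau(j)}$. Define

$$\Gamma_t(\theta)=\lambda\int_0^\theta C^TQ_tMQ_tC\,d\theta'\succeq0,\qquad V_t=\Gamma_t(1)^{1/2}N+Z_t,$$

where the $Z_t$ are independent standard Gaussian vectors, independent of $N$. The columns of $Q_tC$ belonging to times after $t$ vanish. Thus $V_t$ depends only on $X^t$ and $Z_t$, and

$$\tilde X_s=E[Y_s|X^{s-k},V^s]$$

defines a causal Gaussian test channel.

Put

$$J_s(\theta)=I+\sum_{t\le s}\Gamma_t(\theta)_{[s]},\qquad J_s^-(\theta)=I+\sum_{t<s}\Gamma_t(\theta)_{[s]}.$$

The conditional covariance of $N_{[s]}$ is $J_s(1)^{-1}$ given $(X^{s-k},V^s)$. It is $J_s^-(1)^{-1}$ given $(X^{s-k},V^{s-1})$.

The columns of $C$ indexed by $w_s$ vanish in the rows before $w_s$. For $t\le s$, the matrix $Q_t$ annihilates the rows after $w_s$. Hence

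$$(\dot\Gamma_t)_{[s]}=\lambda\,C_{[s]}^T(Q_tMQ_t)_{[s]}C_{[s]}\qquad(t\le s).\tag{14}$$

If a vector $x$ is supported on $w_s$, then (8) gives $x=\sum_{t\le s}f_{s-t}Q_tx$. By the Cauchy-Schwarz inequality,

$$x^TMx=\Big\|\sum_{t\le s}f_{s-t}M^{1/2}Q_tx\Big\|^2\le\lambda\sum_{t\le s}x^TQ_tMQ_tx.$$

Together with (13) and (14), this shows that $\dot J_s\succeq\frac d{d\theta}(C_{[s]}^TC_{[s]})$. Both $J_s$ and $C_{[s]}^TC_{[s]}$ equal $I$ at $\theta=0$, so

$$J_s(\theta)\succeq C_{[s]}(\theta)^TC_{[s]}(\theta)\qquad(0\le\theta\le1).\tag{15}$$

At $\theta=1$ this says $J_s(1)^{-1}\preceq B_{[s]}B_{[s]}^T$. The error of $\tilde X_s$ is $\operatorname{tr}(G_sJ_s(1)^{-1}G_s^T)$. By (11), it is at most the error of $\hat X_s$.

*Step 4: The rate.* Let $\Phi_s(\theta)=\ln\det J_s-\ln\det J_s^-$, so that $\Phi_s(0)=0$. By (a) and (4),

$$I_k(\tilde X^n\to X^n)\le\sum_sI(V_s;X^n|V^{s-1},X^{s-k})=\frac12\sum_s\Phi_s(1).$$

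Since $J_s^-\preceq J_s$ and $\dot J_s^-\succeq0$,

$$\dot\Phi_s=\operatorname{tr}(J_s^{-1}\dot J_s)-\operatorname{tr}\big((J_s^-)^{-1}\dot J_s^-\big)\le\operatorname{tr}\big(J_s^{-1}(\dot\Gamma_s)_{[s]}\big).$$

By (15), $C_{[s]}J_s^{-1}C_{[s]}^T\preceq I$. Substituting (14) therefore gives

$$\dot\Phi_s\le\lambda\operatorname{tr}(Q_sMQ_s).$$

Finally, $\sum_sQ_s^2\preceq\lambda I$, so $\sum_s\dot\Phi_s\le\lambda^2\operatorname{tr}M$. Integrating and using (12), we obtain

$$I_k(\tilde X^n\to X^n)\le\lambda^2I_k.\qquad∎$$

Table I compares the two factors. The next section shows that both are exact.

**Table I.** Worst-case value of $R_{k,0}(D)/R_k(D)$

| Delay $k$ | 1 | 2 | 3 | 10 | 100 |
|---|---|---|---|---|---|
| Finite Markov, per-letter distortion | 1 | 2 | 3 | 10 | 100 |
| Gaussian, squared error | 1 | 25/16 | ≈1.93 | ≈3.21 | ≈6.41 |

## III. Examples

### A. Table look-up example

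Suppose that each day produces a key and a large random table. The entry of interest in a table is addressed by the keys of the following days. Every day, the decoder must quote one entry from each of the last $k$ tables, using addresses that agree with one another and with the keys issued so far.

An encoder that knows the future sends one entry per table. An encoder with limited look-ahead must guess the later keys. When it corrects a guess, it must send new entries for $k-1$ older tables, none of which has yet been fed forward.

To make this precise, fix $k\ge2$, $\ell\ge0$ and integers $q,L\ge2$, and put $r=k+\ell-1$. For $t\in\mathbb Z$, let the key $U_t$ be uniform on $\{1,\dots,q\}$. Let the table $T_t$ be a uniformly random function from $\{1,\dots,q\}^r$ to $\{1,\dots,L\}$. All keys and tables are independent. The source is

$$X_t=\big((U_s,T_s):\ t-k<s\le t\big).$$

It is a stationary, irreducible, aperiodic first-order Markov chain on a finite alphabet.

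The reconstruction $\hat X_t$ consists of guessed keys $v_{t,j}$ for $t-k+2\le j\le t+r$, and quoted entries $y_{t,s}$ for $t-k<s\le t$. The address used at time $t$ for table $s$ is

$$a_{t,s}=(v_{t,s+1},\dots,v_{t,s+r}).$$

The distortion at time $t$ is 0 if

$$v_{t,j}=U_j\ \ (t-k+2\le j\le t)\qquad\text{and}\qquad y_{t,s}=T_s(a_{t,s})\ \ (t-k<s\le t),$$

and 1 otherwise. With indices taken relative to $t$, this is a fixed function of $(X_t,\hat X_t)$.

**Proposition 1.** *For this source and every $D\ge0$,*

$$R_k(D)\le\ln L+\ln q,\tag{16}$$

$$R_{k,\ell}(D)\ge\left[1+\frac{k-1}{\ell+1}\Big(1-\frac{k-1}q-D\Big)-kD\right]\ln L-k\ln2.\tag{17}$$

*Consequently, for every $k\ge2$, $\ell\ge0$ and $\epsilon>0$, there are $q$, $L$ and $D>0$ such that $R_k(D)>0$ and*

$$\frac{R_{k,\ell}(D)}{R_k(D)}>\frac{k+\ell}{\ell+1}-\epsilon.$$

*Proof.* For (16), take $v_{t,j}=U_j$ for $j\le n$ and $v_{t,j}=1$ for $j>n$, and quote the correct entries. The distortion is zero. Each table is always read at the same address, so $\hat X^n$ is determined by at most $n+k$ keys and $n+k$ entries. By (b), $I_k(\hat X^n\to X^n)\le(n+k)(\ln L+\ln q)$.

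For (17), take any test channel with look-ahead $\ell$ and expected distortion $D_n$. Let $\mathcal E$ be the set of times with distortion 1, so that $E|\mathcal E|=nD_n$.

We first bound the rate in terms of the number of entries quoted correctly. For $1\le s\le n$, let $\mathcal C_s$ be the list of claims $(a_{t,s},y_{t,s})$ made at times $s\le t\le\min(s+k-1,n)$. Let $c_s$ be the number of distinct addresses at which one of these claims is true. The list $\mathcal C_s$ is a function of $\hat X^{s+k-1}$, and $T_s$ is independent of $X^{s-1}$. Hence $\iota_s\ge I(\mathcal C_s;T_s)$.

Fix a list of at most $k$ claims and draw the table independently. A subset $S$ of the claims with distinct addresses is entirely true with probability $L^{-|S|}$. Summing over such subsets gives $E[L^{c_s}]\le2^k$ under the product of the two marginals. The Donsker-Varadhan inequality, $I(A;A')\ge E\varphi-\ln E_{P_A\times P_{A'}}e^\varphi$, applied with $\varphi=c_s\ln L$, now yields

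$$\iota_s\ge E[c_s]\ln L-k\ln2.\tag{18}$$

We next count addresses. Call a pair $(t,s)$ with $1\le s\le t\le n$ and $t-s<k$ *fresh* if $a_{t,s}\ne a_{t',s}$ for all $s\le t'<t$. At most $k$ fresh pairs share a time $t$, so

$$\sum_sc_s\ge\#\{\text{fresh pairs}\}-k|\mathcal E|.\tag{19}$$

The $n$ pairs $(s,s)$ are fresh.

Call $j\in\{r+1,\dots,n\}$ *good* if $j\notin\mathcal E$ and $v_{t,j}\ne U_j$ at each of the $k-1$ times $j-r\le t<j-\ell$. By the look-ahead constraint, $\hat X^{j-\ell-1}$ is independent of $U_j$. Therefore

$$E\,\#\{\text{good }j\}\ge n-r-\frac{n(k-1)}q-nD_n.\tag{20}$$

For a good $j$, let $t_j$ be the first time $t\ge j-r$ at which $v_{t,j}=U_j$. Since $j\notin\mathcal E$, we have $j-\ell\le t_j\le j$.

If $t_j-k<s<t_j$, then $j-r\le s<j$, so the address of table $s$ includes position $j$. That position holds $U_j$ at time $t_j$, and a different value at every time in $[s,t_j)$. Thus all $k-1$ such pairs $(t_j,s)$ are fresh. A given time equals $t_j$ for at most $\ell+1$ values of $j$, so

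$$\#\{\text{fresh pairs}\}\ge n+\frac{k-1}{\ell+1}\,\#\{\text{good }j\}.\tag{21}$$

Combining (18)–(21) and letting $n\to\infty$ proves (17).

For the last assertion, choose $D>0$ small, then $q$ large, and then $L$ large. The right side of (17) is then positive, so $R_k(D)>0$ by Theorem 1. ∎

The rate (16) is achieved by an explicit zero-distortion code, and (17) applies to the codes described in Section II-A. The separation is therefore operational as well.

### B. Gauss-Markov Source

Consider a stationary scalar Gauss-Markov source of order $m$ under ordinary squared error, so that $Y_t=X_t$. Write its expansion in unit-variance innovations as

$$X_t=g_0N_t+g_1N_{t-1}+\cdots,\qquad g_0>0.$$

Only the first $k$ coefficients will matter, and from now on we set $g_i=0$ for $i\notin\{0,\dots,k-1\}$. Define

$$g(z)=\sum_ig_iz^i,\qquad D_0=\sum_ig_i^2,\qquad\mathcal H=[g_{a+b}]_{0\le a,b<k}.$$

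Here $D_0$ is the $k$-step prediction error, which is the distortion at rate zero. We write $\|\mathcal H\|$ for the operator norm of the Hankel matrix $\mathcal H$.

**Proposition 2.** *For such a source with $g(1)\ne0$,*

$$\liminf_{D\uparrow D_0}\frac{R_{k,0}(D)}{R_k(D)}\ge\frac{g(1)^2}{\|\mathcal H\|^2}.\tag{22}$$

*Proof.* For block length $n$, let $N_1,\dots,N_n$ be the Cholesky innovations of $X^n$. For $s\ge m+k$,

$$X_s=S_s+(\text{a function of }X^{s-k}),\qquad S_s=\sum_jg_{s-j}N_j.$$

We first treat an arbitrary causal test channel, which need not be Gaussian. Let $\mathcal F_t=\sigma(N^{t-k},\hat X^t)$, with $\mathcal F_0$ trivial, and put

$$\Delta_{t,j}=E[N_j|\mathcal F_t]-E[N_j|\mathcal F_{t-1}].$$

Causality makes $N_j$ independent of $\mathcal F_t$ for $t<j$. Hence $\Delta_{t,j}=0$ for $t<j$.

For $s\ge m+k$, both $\hat X_s$ and $X_s-S_s$ are $\mathcal F_s$-measurable. By orthogonality of martingale increments,

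$$D_0-E(X_s-\hat X_s)^2\le E\big(E[S_s|\mathcal F_s]\big)^2=\sum_{t\le s}E\Big(\sum_{t-k<j\le t}g_{s-j}\Delta_{t,j}\Big)^2.$$

Here and below, $j\ge1$. For fixed $t$, the nonzero rows of the matrix $[g_{s-j}]$, with $s\ge t$ and $t-k<j\le t$, form a submatrix of $\mathcal H$, up to the order of the columns. Summing over $s$ therefore gives

$$\begin{aligned}\sum_{s=m+k}^n\big(D_0-E(X_s-\hat X_s)^2\big)&\le\|\mathcal H\|^2\sum_t\sum_{t-k<j\le t}E\Delta_{t,j}^2\\&=\|\mathcal H\|^2\sum_jE\big(E[N_j|\mathcal F_{\min(j+k-1,\,n)}]\big)^2.\end{aligned}$$

The $\sigma$-field in the $j$th term is contained in $\mathcal G_j$ from the proof of Theorem 2. That term is thus at most $1-b_j^2\le-2\ln b_j$. Using (10) and letting $n\to\infty$, we obtain

$$R_{k,0}(D)\ge\frac{D_0-D}{2\|\mathcal H\|^2}.\tag{23}$$

By Theorem 2, this also shows that $R_k(D)>0$ for $D<D_0$.

We now construct a noncausal test channel. Fix an integer $h\ge k$ and $\epsilon>0$. Split time into blocks of length $h$. For each complete block, reveal the sum of its innovations plus independent Gaussian noise of variance $h/\epsilon$. Let $\hat X_s$ be the conditional mean of $X_s$ given these observations and $X^{s-k}$. By (b), the rate is at most

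$$\frac1{2h}\ln(1+\epsilon)\le\frac\epsilon{2h}.$$

Suppose that $s\ge m+k$ and that the window $(s-k,s]$ lies inside one block. Subtract from that block's observation the innovations already fed forward. The result has variance at most $h(1+\epsilon)/\epsilon$, and its covariance with $S_s$ is $g(1)$. The error at time $s$ is therefore at most

$$D_0-\frac{\epsilon\,g(1)^2}{h(1+\epsilon)}.$$

Such times have asymptotic density $(h-k+1)/h$. At all other times $s\ge m+k$, the error is at most $D_0$, and the first $m+k-1$ times contribute a bounded total. Letting $\epsilon$ decrease continuously to zero gives

$$\limsup_{D\uparrow D_0}\frac{R_k(D)}{D_0-D}\le\frac h{2(h-k+1)\,g(1)^2}.$$

Let $h\to\infty$ and combine with (23). ∎

For the first-order source of [3], with correlation $\rho\in(0,1)$ and delay 2, we have $g_1=\rho g_0$. The right side of (22) is then

$$\left(\frac{2(1+\rho)}{1+\sqrt{1+4\rho^2}}\right)^2>1.\tag{24}$$

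Thus, already at delay 2, no causal test channel of any order is optimal for this source at sufficiently low positive rates. We now choose the source to make the loss as large as possible.

**Proposition 3.** *For every $k\ge2$ there is a stationary scalar Gauss-Markov source of finite order for which, under ordinary squared error,*

$$\lim_{D\uparrow D_0}\frac{R_{k,0}(D)}{R_k(D)}=\lambda_k^2.$$

*For $k=2$, the first-order source with correlation $2/3$ has this property, and the limit is $25/16$.*

*Proof.* Let $f(z)=\sum_{j<k}f_jz^j$. Its coefficients are positive and strictly decreasing, so by the Eneström-Kakeya theorem it has no zero in $|z|\le1$. Following Landau [11], consider

$$\phi(z)=\frac{f(z)}{f(1/z)}=\sum_{i\le k-1}\phi_iz^i.$$

This expansion is valid on the unit circle, where $|\phi|=1$, and its coefficients are real. Take $g_i=\phi_i$ for $0\le i<k$.

For real polynomials $u,v$ of degree less than $k$, identified with their coefficient vectors, $u^T\mathcal Hv$ is the constant coefficient of $\phi(z)u(1/z)v(1/z)$. Integrating over the unit circle and applying the Cauchy-Schwarz inequality gives $\|\mathcal H\|\le1$.

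For $u=v=f$, this constant coefficient is that of $f(z)f(1/z)$, which is $\lambda_k$. On the other hand, (8) gives $f^T\mathcal Hf=\sum_ig_i=g(1)$. Hence

$$\frac{g(1)^2}{\|\mathcal H\|^2}\ge\lambda_k^2.\tag{25}$$

It remains to realize $g$ by a source. Modulo $z^k$ we have $1/f(z)=(1-z)f(z)$. Therefore

$$g_0=1-\sum_{j=1}^{k-1}(f_{j-1}-f_j)f_j\ge1-\sum_{j=1}^{k-1}(f_{j-1}-f_j)=f_{k-1}>0.$$

Let $\psi$ be the Taylor polynomial of degree $k-1$ of $\ln(g_0/g(z))$ at zero. The entire function $e^\psi$ has no zeros. So its Taylor polynomial $\alpha(z)=1+\alpha_1z+\cdots+\alpha_mz^m$, for sufficiently large $m\ge k$, has none in $|z|\le1$. The stationary solution of

$$X_t+\alpha_1X_{t-1}+\cdots+\alpha_mX_{t-m}=g_0N_t$$

is then a Gauss-Markov source. Its innovation expansion is $g_0/\alpha(z)$, which agrees with $g(z)$ modulo $z^k$. Proposition 2 and (25) bound the limit inferior of the ratio from below by $\lambda_k^2$. Theorem 2 gives the matching upper bound.

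For $k=2$ we have $(g_0,g_1)=(3/4,1/2)$. These are the first two coefficients of the source $X_t=\frac23X_{t-1}+\frac34N_t$, and $\lambda_2^2=25/16$. ∎

The alphabets in Proposition 1 grow as the ratio approaches its supremum, and Proposition 3 reaches its supremum as the rate tends to zero. We have not determined the worst-case ratio for a fixed alphabet size, or for Gaussian sources with look-ahead $\ell\ge1$.
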